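# Optimal sketches of Koopman operators: one-pass learning with less memory than the Nyström matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching reduces a kernel estimator of the Koopman operator to a matrix acting between two sets of landmarks, at no cost in the learning rate. For a general bounded kernel, however, this matrix has as many entries as the trajectory has steps. We determine, up to logarithmic factors, how small a sketch can be. If the covariance spectrum decays as $j^{-1/\beta}$ and a state takes $D$ bits, then
$$\lambda^{-\beta}\big(D+(D/\lambda)^{\beta/(1+\beta)}\big)$$
bits are necessary and sufficient for squared error $\lambda$ in operator norm. The lower bound applies to every data structure. The upper bound is attained by an algorithm that reads a single trajectory once and keeps the optimal learning rate. For any bounded kernel and states of logarithmic size, it uses $\tilde O(n^{3/4})$ memory and $\tilde O(n^{3/2})$ time, against $n$ and $n^2$ for the Nyström estimator. The saving relies on both the positivity of the Koopman operator and the operator norm, and we prove that it disappears without either.

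## 1 Introduction

Simulations of molecules and fluids produce trajectories $X_1,X_2,\dots$ that can be too long to store or to read twice. A standard way to summarize such a trajectory is to estimate its Koopman operator
$$(\mathcal Kf)(x)=\mathbf E[f(X_{t+1})\mid X_t=x],$$
which forecasts every observable $f$ and whose eigenpairs separate slow motions from fast ones.

Kernel methods estimate $\mathcal K$ with provable rates, and sketching makes them affordable. Meanti et al. [1] showed that projecting inputs and outputs on $m$ Nyström landmarks preserves the optimal rate in operator norm. Their ridge estimator is an $m\times m$ matrix. For a general bounded kernel and $n$ observations one needs $m\approx\sqrt n$, so the sketch is as large as the data. They leave further reductions in cost as an open direction. Behind it lies a basic question: how much memory does it take to learn a Koopman operator?

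**Related works.** Optimal rates for exact kernel estimators are known in operator norm [2] and in Hilbert–Schmidt norm [3]; see [4] for learning from one trajectory. The fast estimators of [1, 5, 6, 7] use landmarks or random features, and store a dense or low-rank matrix of coefficients. Lower bounds are known for the number of kernel evaluations in ridge regression [8] and for the storage of scalar nonparametric estimators [9]. We know of no earlier lower bound on the memory needed to learn a Koopman operator, nor of an estimator that reaches the optimal rate over the whole class with less memory than the dense matrix.

Our algorithm borrows several ideas:

- coarse-to-fine leverage sampling [10];
- preconditioning with the landmarks [11];
- spectral sparsification by importance sampling [12];
- using fewer samples for smaller corrections, as in multilevel Monte Carlo [13].

Output frequencies are also treated separately in [14], for statistical reasons. That mixing need only enter a burn-in condition was observed for regression in [15].

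**Contributions.** We show that the memory needed for squared error $\lambda$ is, up to logarithmic factors,
$$\mathsf M(\lambda):=\lambda^{-\beta}\big(D+(D/\lambda)^{\beta/(1+\beta)}\big).\tag{1}$$

The formula has a simple explanation. Forecasts live in a space of dimension $m\approx\lambda^{-\beta}$, so the forecasts of the $J$ leading observables cost $mJ$ numbers. The remaining observables have variance at most $J^{-1/\beta}$. Since $\mathcal K$ is an average over transitions, a sample of $mJ^{-1/\beta}/\lambda$ raw transitions represents all their forecasts at once. Balancing the two costs gives (1).

We turn this into a one-pass algorithm that never stores an $m\times m$ matrix, and we prove that no data structure does better. At the optimal rate, for logarithmic $D$ and under the embedding assumption of [1] with exponent $\beta$, the costs compare as follows, up to logarithms.

| | Memory | Time | For $\beta=1$ |
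|---|---|---|---|
| Nyström matrix [1] | $n^{2\beta/(1+\beta)}$ | $n^{1+2\beta/(1+\beta)}$ | $n$ and $n^2$ |
| Theorem 4.1 | $n^{1-1/(1+\beta)^2}$ | $n^{1+\beta/(1+\beta)}$ | $n^{3/4}$ and $n^{3/2}$ |
| Lower bound, Theorem 5.1 | $n^{1-1/(1+\beta)^2}$ | – | $n^{3/4}$ |

As noted in [1], iterative solvers can also lower the time. They do so by revisiting the data.

**Structure of the paper.** Section 2 gives the setting and Section 3 defines the estimator. Section 4 bounds its error and cost, and Section 5 gives the lower bounds. All proofs are in the appendices.

## 2 Background

**Notation.** The symbol $\lesssim$ hides constants that depend only on the constants in the assumptions and on the confidence level. The symbol $\tilde O$ also hides powers of $\log n$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm of $\mathcal H$ and for operator norms.

**Setting.** We observe a stationary Markov chain $X_1,\dots,X_{n+1}$ on $\mathcal X$ with invariant law $\pi$, and write $(x_i,y_i)=(X_i,X_{i+1})$. The operator $\mathcal K$ is a contraction of $L^2_\pi$. The mixing time $t_n$ is the least $t$ such that the law of $(X_1,X_{1+t})$ is within $n^{-2}$ of $\pi\otimes\pi$ in total variation.

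**Kernel-based learning.** Let $\mathcal H$ be a separable RKHS with kernel $\mathsf k$ and feature map $\phi$, and let $S:\mathcal H\to L^2_\pi$ be the inclusion. Put
$$C=S^*S,\qquad C_\nu=C+\nu I,\qquad \ell_\nu(x)=\langle\phi(x),C_\nu^{-1}\phi(x)\rangle,\qquad d_{\rm eff}(\nu)=\mathbf E_\pi\ell_\nu .$$
An estimator $\hat G$ maps each observable $f\in\mathcal H$ to a forecast. Its error is
$$\mathcal E(\hat G)=\sup_{\|f\|\le1}\|\mathcal Kf-\hat Gf\|_{L^2_\pi}^2 .$$
For linear $\hat G$ this is the operator norm risk of [1, 2]. The approximation error of $\mathcal H$ is
$$\mathcal A(\lambda)=\inf_{G:\mathcal H\to\mathcal H}\big\{\|\mathcal KS-SG\|^2+\lambda\|G\|^2\big\}.$$

**Sketches.** A *sketch of size $M$* is a string of $M$ bits, together with a decoder that computes $\hat Gf$ from the string and $f$. The decoder knows the kernel but not the dynamics. The memory of a one-pass algorithm at the end of its pass is a sketch.

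A state takes $D\ge2$ bits, that is, $|\mathcal X|\le2^D$. Our upper bound uses finiteness only to count bits. On a bounded subset of $\mathbb R^q$ with a Hölder feature map, it holds with $D=O(q\log n)$, since rounding a state is then one more rounding error. Algorithms access $\mathsf k$ and $f$ by evaluations to $O(\log n)$ bits.

## 3 A multilevel sketch for Koopman operator regression

Fix $\lambda=2^{-L}$ with $L\ge1$, and put
$$\nu_l=2^{-l},\qquad \kappa=\lceil250\log n\rceil,\qquad T=\lceil14\log n\rceil .$$
The first half of the trajectory supplies landmarks and the second half supplies transitions.

**Landmarks.** Level $l\in\{0,\dots,L\}$ consists of $m_l$ states $\tilde x_j$ with weights $w_j$. Level $0$ is empty. Define $\tilde\Phi_lu=\sum_j\sqrt{w_j}\,u_j\phi(\tilde x_j)$ for $u\in\mathbb R^{m_l}$, and
$$K_l=\tilde\Phi_l^*\tilde\Phi_l,\qquad \tilde C_l=\tilde\Phi_l\tilde\Phi_l^*,\qquad R_l=\tilde C_l(\tilde C_l+\nu_l)^{-1}=\tilde\Phi_l(K_l+\nu_l)^{-1}\tilde\Phi_l^* .$$

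Level $l\ge1$ is sampled with one of two score functions.

- *Leverage scores:* $s_l(x)$ is an integer within distance one of $2+3\langle\phi(x),(\tilde C_{l-1}+\nu_{l-1})^{-1}\phi(x)\rangle$.
- *Uniform scores:* $s_l\equiv\min\{\lceil c_\beta\nu_l^{-\beta}\rceil,4/\nu_l\}$, with $c_\beta$ as in Assumption 3 below.

In both cases $1\le s_l\le4/\nu_l$. Take states from the first half at spacing $\lfloor n\lambda/(16\kappa)\rfloor$, and offer $4\kappa/\nu_l$ of them to each level $l=1,\dots,L$ in turn. An offered state $x$ becomes a landmark with probability $\nu_ls_l(x)/4$, and then receives the weight $1/(\kappa s_l(x))$.

**Regression.** Divide the second half into consecutive batches $I_1,\dots,I_T$ of sizes $b_k=\lfloor n/(4(T-k+1)^2)\rfloor$. Put
$$\psi(x)=(K_L+\lambda)^{-1}\tilde\Phi_L^*\phi(x),\qquad \Gamma=\lambda(K_L+\lambda)^{-1}.$$
Given transition weights $\omega=(\omega_i)$ and a response $h\in\mathcal H$, start from $\theta_0=0$ and take one gradient step per batch:
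$$\theta_k=\theta_{k-1}+\frac14\Big[\sum_{i\in I_k}\omega_i\big(h(y_i)-\langle\theta_{k-1},\psi(x_i)\rangle\big)\psi(x_i)-\Gamma\theta_{k-1}\Big].\tag{2}$$
Let $\mathrm{Reg}_\omega h=\langle\theta_T,\psi(\cdot)\rangle\in\mathcal H$. This is linear in $h$.

**Splitting the observable.** Let $\nu_*=(\lambda/D)^{1/(1+\beta)}$, and let $p\ge1$ be the largest $l\le L$ with $\nu_l\ge\nu_*$. The operators
$$B_l=R_l-R_{l-1}\quad(1\le l<p),\qquad B_p=I-R_{p-1}$$
sum to the identity. Each has its own subsample of transitions. For $l\le p$ and $i\in I_k$, set
$$\epsilon_l=\frac1{4L}\sqrt{\frac\lambda{\nu_l}},\qquad q_{il}=\min\Big\{1,\ \frac{\kappa\,(s_L(x_i)+s_L(y_i))}{b_k\,\epsilon_l^2}\Big\}.$$
Independently over $i$ and $l$, select transition $i$ at level $l$ with probability $q_{il}$. Put $\omega^{(l)}_i=1/(b_kq_{il})$ if it is selected, and $\omega^{(l)}_i=0$ otherwise. The estimator is
$$\hat G=\sum_{l=1}^p\mathrm{Reg}_{\omega^{(l)}}B_l .\tag{3}$$

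The terms with $l<p$ have low rank and are computed during the pass. For the last term we store only the selected transitions, and run (2) on them when an observable is given.

**Proposition 3.1 (Computing the sketch).** *Suppose that $\|K_l\|\le2$ for all $l$. Let $N_l$ be the number of transitions selected at level $l$, and put $m=1+\max_lm_l$ and $J=1+\max_{l<p}m_l$. Solve all linear systems to inverse polynomial accuracy. Then the following hold.*

1. *The estimator (3) can be built in one pass, and later applied, while holding $\tilde O(m+N_p)$ states and $\tilde O(mJ+N_p)$ numbers.*
2. *Apart from the scores, building it takes $\tilde O(m\sum_lN_l+\lambda^{-1/2}m^2)$ kernel evaluations and $\tilde O\big(n+m\sum_{l<p}N_l(1+m_l+m_{l-1})+\lambda^{-1/2}m^2J\big)$ arithmetic operations.*
3. *Applying it to an observable takes $\tilde O(mN_p+\lambda^{-1/2}m^2)$ evaluations and operations. One leverage score takes $\tilde O(\lambda^{-1/2}m^2)$.*

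## 4 Learning bounds in operator norm for the sketched estimator

**Assumptions.** We use the assumptions of [1], of which only the first two are needed throughout.

**Assumption 1 (Bounded kernel).** $\mathsf k(x,x)\le1$ for all $x$.

**Assumption 2 (Spectral decay).** For some $\beta\in(0,1]$ and $c_\beta\ge1$, we have $d_{\rm eff}(\nu)\le c_\beta\nu^{-\beta}$ for all $\nu>0$.

**Assumption 3 (Embedding property).** For all $\nu>0$, we have $\ell_\nu\le c_\beta\nu^{-\beta}$ $\pi$-almost everywhere.

**Assumption 4 (Regularity).** $\mathcal KS=SG$ for an operator $G$ on $\mathcal H$ with $\|G\|\le a$.

Assumption 1 implies Assumptions 2 and 3 with $\beta=c_\beta=1$. For a universal kernel, Assumption 4 is equivalent to the regularity condition of [1], as noted in [2]. It gives $\mathcal A(\lambda)\le a^2\lambda$.

**Rates.** Our main upper bound needs no regularity of the dynamics.

**Theorem 4.1 (Error and cost of the sketch).** *Let Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$, let $n$ be large enough in terms of $\delta$, and let $\lambda=2^{-L}$ satisfy*
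$$4T^2\kappa\,t_n/n\le\lambda\le1/2 .$$
*Use leverage scores or, if Assumption 3 holds, uniform scores. Then the algorithm of Section 3 makes one pass, runs in time polynomial in $n$ and $D$, and holds $\tilde O(\mathsf M(\lambda))$ bits at all times. With probability at least $1-\delta$,*
$$\mathcal E(\hat G)\lesssim\lambda+\mathcal A(\lambda)+\frac{\lambda^{-\beta}}n .$$
*With uniform scores, the pass takes $\tilde O(\lambda^{-1-2\beta})$ kernel evaluations and $\tilde O(n+\sqrt D\,\lambda^{-1-2\beta})$ arithmetic operations. With either score, applying $\hat G$ to an observable takes $\tilde O(\lambda^{-1/2-2\beta})$ evaluations and operations.*

The proof, in Appendix C, first shows that (2) reaches this error when it uses every transition. It then shows that subsampling at level $l$ perturbs the regression by a relative amount $\epsilon_l$. Because $B_lf$ has $L^2_\pi$ norm $O(\sqrt{\nu_l})$, each level loses only $O(\sqrt\lambda/L)$.

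Taking $\lambda\asymp n^{-1/(1+\beta)}$ gives the following.

**Corollary 4.2 (Optimal rate).** *Suppose in addition that Assumption 4 holds and that $t_n\le c\,n^{\beta/(1+\beta)}/\log^3n$ for a small constant $c$. Then, with probability at least $1-\delta$,*
$$\mathcal E(\hat G)^{1/2}\lesssim n^{-\frac1{2(1+\beta)}},\qquad\text{using}\quad\tilde O\Big(D^{\frac\beta{1+\beta}}\,n^{1-\frac1{(1+\beta)^2}}+D\,n^{\frac\beta{1+\beta}}\Big)\ \text{bits}.$$

This is the rate of [1], which is optimal even with unlimited memory [2]. With $m=\lambda^{-\beta}$ and $D\le m$, the memory is smaller than $m^2$ by a factor $(m/D)^{\beta/(1+\beta)}$, up to logarithms.

**Koopman mode decomposition.** If $\hat G\varphi=\vartheta\varphi$, then $\|\mathcal K\varphi-\vartheta\varphi\|_{L^2_\pi}\le\mathcal E(\hat G)^{1/2}\|\varphi\|$. The residual guarantee that motivates the operator norm in [1] therefore carries over to the smaller sketch.

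**Dealing with non-i.i.d. data.** Theorem 4.1 is stated for one trajectory. The mixing time restricts the range of $\lambda$ but does not multiply the error. For independent pairs $(x_i,y_i)$ the same proof applies with $t_n=1$.

## 5 Lower bounds on the size of a sketch

In this section the sketch may be computed from exact knowledge of the dynamics. The decoder may be nonlinear, may share randomness with the encoder, and has unlimited resources.

**Theorem 5.1 (Optimality).** *For every $\beta\in(0,1]$ there are $c,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$ and $D\ge4\log_2(1/\lambda)$. There are a space with at most $2^D$ states, a kernel, and a family of Markov chains such that:*

- *every member satisfies Assumptions 1–4 with $c_\beta=4$ and $a=2$, and has $t_n\le\lceil2\log_2n\rceil$;*
- *any sketch that achieves $\mathcal E\le\lambda$ with probability at least $1/2$ for every member has at least $c\,\mathsf M(\lambda)$ bits.*

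*Moreover, for some kernel and chain satisfying the same assumptions, every linear estimator with $\mathcal E\le\lambda$ has rank at least $c\lambda^{-\beta}$.*

Theorems 4.1 and 5.1 identify $\mathsf M(\lambda)$ as the memory complexity of the problem, up to logarithms. The rank bound shows that a dense coefficient matrix needs $\Omega(\lambda^{-2\beta})$ entries, whatever landmarks or features it uses. Such a matrix is thus of optimal size only when $D$ is about $\lambda^{-\beta}$ or larger.

The exponent is not an artifact of a specially chosen kernel, nor of irreversibility. The next theorem shows this, and identifies the source of the saving.

**Theorem 5.2 (Fixed kernels and reversible dynamics).** *Let $|\mathcal X|\le2^D$, and let $\pi$ have full support. Let $\mathsf k=\sum_{j\ge0}\mu_j\,e_j\otimes e_j$, where $\mu_j>0$, the $e_j$ are orthonormal in $L^2_\pi$, $e_0\equiv1$ and $|e_j|\le B$. Suppose that $c_1j^{-1/\beta}\le\mu_j\le c_2j^{-1/\beta}$ for $1\le j\le2m$, with $m$ large enough. There is $c>0$, depending only on $\beta,B,c_1,c_2$, such that the following hold for sketches that succeed with probability at least $1/2$.*

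1. *For reversible chains with transition density in $[\frac12,\frac32]$ and $\|G\|\le1$, achieving $\mathcal E\le c\,m^{-1/\beta}/D$ requires $c\,m^{1+1/(1+\beta)}$ bits.*
2. *For such chains with $\|G\|_{\rm HS}\le2$, achieving $\|\mathcal KS-S\hat G\|^2_{\rm HS}\le c\,m^{-1/\beta}/D$ requires $c\,m^2$ bits.*
3. *For self-adjoint contractions $\mathcal K$ of $L^2_\pi$ with $\mathcal K1=1$ and $\|G\|\le1$ that need not preserve positivity, achieving $\mathcal E\le c\,m^{-1/\beta}$ requires $c\,m^2$ bits.*

For logarithmic $D$, part 1 matches Theorem 4.1 up to logarithms. It covers, for example, kernels with Matérn spectrum on a discretized torus. Parts 2 and 3 show that the dense matrix cannot be improved by more than logarithms in Hilbert–Schmidt norm, or for general linear operators.

## 6 Conclusions

A Koopman operator can be stored as a low-rank part plus a short list of transitions. This representation can be learned in one pass at the optimal rate, and its size is optimal up to logarithms.

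The memory saving shrinks as $\beta\to0$, and applying the sketch is slower than multiplying by a stored matrix. We have not optimized constants or run experiments. It remains open whether the running time obtained with uniform scores can be reached in the same memory without Assumption 3.

## A Setting and notations

Appendices A, C and E assume the hypotheses of Theorem 4.1. In particular $\lambda\ge1/n$.

**Whitened operators.** Put $Q=\tilde C_L+\lambda I$ and $W=\tilde\Phi_L^*Q^{-1}C_\lambda^{1/2}$, so that $\psi(x)=WC_\lambda^{-1/2}\phi(x)$. Define
$$\zeta_i=\big(C_\lambda^{-1/2}\phi(x_i),\,C_\lambda^{-1/2}\phi(y_i)\big)\in\mathcal H\oplus\mathcal H,\qquad Z_k(\omega)=\sum_{i\in I_k}\omega_i\,\zeta_i\otimes\zeta_i .$$
The blocks of $Z_k$ are written $Z_k^{xx},Z_k^{xy},Z_k^{yy}$. Recursion (2) becomes
$$\theta_k=\big(I-\tfrac14H_k\big)\theta_{k-1}+\tfrac14WZ_k^{xy}C_\lambda^{1/2}h,\qquad H_k=WZ_k^{xx}W^*+\Gamma .\tag{4}$$
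The weights that use all transitions are $\bar\omega_i=1/b_k$ for $i\in I_k$.

**Conditional mean embedding.** Let $\Lambda^2=\lambda+\mathcal A(\lambda)$. Fix a deterministic operator $G$ with $\|\mathcal KS-SG\|\le\Lambda$ and $\|G\|\le\Lambda/\sqrt\lambda$. Put
$$\bar\phi(x)=\mathbf E[\phi(X_2)\mid X_1=x],\qquad r(x)=\bar\phi(x)-G^*\phi(x),\qquad \xi_i=\phi(y_i)-\bar\phi(x_i).$$
Then $\|r(x)\|\le2\Lambda/\sqrt\lambda$ and $\|\mathbf E_\pi[r\otimes r]\|\le\Lambda^2$. For every $f\in\mathcal H$,
$$f(y_i)=(Gf)(x_i)+\langle f,r(x_i)\rangle+\langle f,\xi_i\rangle .\tag{5}$$

**The good event.** Put $\bar s_l=3+6\ell_{\nu_l}$ for leverage scores and $\bar s_l=s_l$ for uniform scores. These functions are deterministic, and $\mathbf E_\pi\bar s_l\lesssim\nu_l^{-\beta}$. Let $\Omega$ be the event that the following hold at all levels and batches.

- **(i)** $\frac12C_{\nu_l}\preceq\tilde C_l+\nu_l\preceq\frac32C_{\nu_l}$ for $l\ge0$, and $\ell_{\nu_l}\le s_l\le\bar s_l$ almost everywhere for $l\ge1$.
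- **(ii)** $Z_k^{xx}(\bar\omega)$ and $Z_k^{yy}(\bar\omega)$ are within $\frac12$ of $C_\lambda^{-1}C$ in operator norm.
- **(iii)** $\big\|b_k^{-1}\sum_{i\in I_k}r(x_i)\otimes r(x_i)\big\|\le3\Lambda^2$.
- **(iv)** $\|Z_k(\omega^{(l)})-Z_k(\bar\omega)\|\le\epsilon_l$.

Lemma E.2 shows that $\mathbb P(\Omega)\ge1-O(1/n)$. Property (i) gives $\|K_l\|\le2$. Since $Z_k(\bar\omega)$ is positive, (ii) implies that each of its blocks has norm at most $\frac32$, and that $\|Z_k(\bar\omega)\|\le3$.

## B Expression of the estimator

*Proof of Proposition 3.1.*

**Linear systems.** To solve $(K_l+\nu_l)z=v$, use the heavy-ball iteration [16]:
$$z_{j+1}=z_j+\frac{4\,(v-(K_l+\nu_l)z_j)}{(2+\sqrt{\nu_l})^2}+\varsigma^2(z_j-z_{j-1}),\qquad \varsigma=\frac{2-\sqrt{\nu_l}}{2+\sqrt{\nu_l}} .$$
The spectrum of $K_l+\nu_l$ lies in $[\nu_l,4]$, so both characteristic roots have modulus $\varsigma$ at every eigenvalue. An error is therefore multiplied by at most $(j+1)\varsigma^j$ after $j$ steps, and $\tilde O(\lambda^{-1/2})$ steps suffice.

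Entries of $K_l$ are recomputed when needed and never stored. With $J$ right-hand sides, one step takes $O(m^2)$ kernel evaluations, $O(m^2J)$ operations and $O(mJ)$ memory.

A leverage score needs one solve, because
$$\langle\phi(x),(\tilde C_l+\nu_l)^{-1}\phi(x)\rangle=\nu_l^{-1}\big(\mathsf k(x,x)-\langle v,(K_l+\nu_l)^{-1}v\rangle\big),\qquad v=\tilde\Phi_l^*\phi(x).$$

**One batch.** Compute $\alpha=(K_L+\lambda)^{-1}\theta_{k-1}$. As the selected transitions arrive, accumulate
$$u=\sum_{i\in I_k}\omega_i\big(h(y_i)-\langle\alpha,\tilde\Phi_L^*\phi(x_i)\rangle\big)\tilde\Phi_L^*\phi(x_i).$$
Then $\theta_k=\theta_{k-1}+\frac14\big((K_L+\lambda)^{-1}u-\lambda\alpha\big)$. This takes two solves per batch and $O(m)$ operations per selected transition.

**The pass.** For each $l<p$, run this procedure with weights $\omega^{(l)}$, simultaneously for the $m_l+m_{l-1}$ responses given by the columns of $\tilde\Phi_l$ and $\tilde\Phi_{l-1}$. Kernel values are shared between responses. For $l=p$, store the selected transitions with their weights and batch indices.

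**Applying the estimator.** Evaluate $f$ at the landmarks and compute $\gamma_l=(K_l+\nu_l)^{-1}\tilde\Phi_l^*f$ for $l<p$. Since $B_lf=\tilde\Phi_l\gamma_l-\tilde\Phi_{l-1}\gamma_{l-1}$, the $l$-th term of (3) is a linear combination of the stored solutions. For the last term, run (2) on the stored transitions with $h=f-\tilde\Phi_{p-1}\gamma_{p-1}$.

Summing these costs gives the three claims. ∎

## C Excess risk of the sketched estimator

### C.1 Bounds on the good event

**Lemma C.1.** *On $\Omega$ the following hold.*

1. *$\|W\|\le\sqrt2$, and $\|\langle\theta,\psi(\cdot)\rangle\|_{L^2_\pi}\le\sqrt2\,|\theta|$ for all $\theta$.*
2. *$\|C_\lambda^{1/2}(I-R_l)\|\le\sqrt{2\nu_l}$ and $\|C_\lambda^{1/2}B_l\|\le4\sqrt{\nu_l}$.*
3. *For the weights $\bar\omega$ and $\omega^{(l)}$, we have $\|I-\frac14H_k\|\le\varrho:=27/28$.*

*Proof.* Put $U=\tilde\Phi_L^*Q^{-1}\tilde\Phi_L=K_L(K_L+\lambda)^{-1}$, so that $0\preceq U\preceq I$.

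1. By (i), $C_\lambda\preceq2Q$, so $WW^*\preceq2U$. The function $\langle\theta,\psi(\cdot)\rangle$ equals $C_\lambda^{-1/2}W^*\theta$, and its $L^2_\pi$ norm is at most $\|W^*\theta\|$.

2. We have $I-R_l=\nu_l(\tilde C_l+\nu_l)^{-1}$ and $C_\lambda\preceq C_{\nu_l}\preceq2(\tilde C_l+\nu_l)$. Hence
$$(I-R_l)C_\lambda(I-R_l)\preceq2\nu_l^2(\tilde C_l+\nu_l)^{-1}\preceq2\nu_lI .$$
For $l<p$, write $B_l=(I-R_{l-1})-(I-R_l)$ and use $2+\sqrt2\le4$. The case $l=p$ is immediate.

3. Let $\hat C=\sum_{i\in I_k}\omega_i\phi(x_i)\otimes\phi(x_i)$. By (ii), (iv) and $\epsilon_l\le\frac14$, we have $\frac14C_\lambda\preceq\hat C+\lambda\preceq2C_\lambda$. By (i), this gives $\frac16Q\preceq\hat C+\lambda\preceq4Q$. Since $\Gamma=I-U$ and $\lambda\tilde\Phi_L^*Q^{-2}\tilde\Phi_L=U(I-U)$,
$$H_k=\tilde\Phi_L^*Q^{-1}(\hat C+\lambda)Q^{-1}\tilde\Phi_L+(I-U)^2 .$$
Therefore
$$\tfrac17I\preceq\tfrac16U+(I-U)^2\preceq H_k\preceq4U+(I-U)^2\preceq4I. \qquad ∎$$

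We will use $\frac14\sum_{j\ge0}\varrho^j=7$ and $\varrho^T\le n^{-1/2}\le\sqrt\lambda$. Define
$$\Xi_k=\frac1{b_k}\sum_{i\in I_k}C_\lambda^{-1/2}\phi(x_i)\otimes\xi_i,\qquad \Xi=\sum_{k=1}^T\varrho^{T-k}\|\Xi_k\|_{\rm HS}.$$

**Lemma C.2 (All transitions).** *On $\Omega$, we have $\mathcal E(\mathrm{Reg}_{\bar\omega})^{1/2}\le70\Lambda+\Xi/2$.*

*Proof.* Let $\|f\|\le1$ and run (2) with $h=f$. Put $\theta^\circ=\tilde\Phi_L^*Gf$, so that $\langle\theta^\circ,\psi(\cdot)\rangle=R_LGf$ and $|\theta^\circ|\le\sqrt2\,\Lambda/\sqrt\lambda$. Put $e=(I-R_L)Gf$. Lemma C.1 gives $\|C_\lambda^{1/2}e\|\le\sqrt2\,\Lambda$.

By (2) and (5),
$$\theta_k-\theta^\circ=(I-\tfrac14H_k)(\theta_{k-1}-\theta^\circ)+\tfrac14g_k,$$
where
$$g_k=WZ_k^{xx}C_\lambda^{1/2}e+\frac1{b_k}\sum_{i\in I_k}\langle f,r(x_i)\rangle\psi(x_i)-\Gamma\theta^\circ+W\Xi_kf .$$
We bound the four terms in turn.

- The first has norm at most $\sqrt2\cdot\frac32\cdot\sqrt2\,\Lambda=3\Lambda$.
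- By Cauchy–Schwarz and (iii), the second has norm at most $\|W\|\,\|Z_k^{xx}\|^{1/2}\sqrt3\,\Lambda\le3\Lambda$.
- Since $\|(K_L+\lambda)^{-1}\tilde\Phi_L^*\|\le1/(2\sqrt\lambda)$, the third has norm at most $\Lambda/2$.
- The fourth has norm at most $\sqrt2\,\|\Xi_k\|_{\rm HS}$.

Unrolling the recursion gives
$$|\theta_T-\theta^\circ|\le\sqrt2\,\Lambda+7\cdot\tfrac{13}2\Lambda+\tfrac{\sqrt2}4\Xi .$$
Finally,
$$\|\mathcal Kf-\mathrm{Reg}_{\bar\omega}f\|_{L^2_\pi}\le\|\mathcal Kf-Gf\|_{L^2_\pi}+\|e\|_{L^2_\pi}+\sqrt2\,|\theta_T-\theta^\circ|\le70\Lambda+\Xi/2. \qquad ∎$$

**Lemma C.3 (Subsampling).** *On $\Omega$, for every $l\le p$ and $h\in\mathcal H$,*
$$\|\mathrm{Reg}_{\omega^{(l)}}h-\mathrm{Reg}_{\bar\omega}h\|_{L^2_\pi}\le312\,\epsilon_l\,\|C_\lambda^{1/2}h\| .$$

*Proof.* Normalize $\|C_\lambda^{1/2}h\|=1$. Primes denote the weights $\omega^{(l)}$, and unprimed symbols denote $\bar\omega$. By (4), $|\theta_k|\le7\cdot\frac32\sqrt2\le15$ for all $k$. Subtracting the two recursions gives
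$$\theta_k'-\theta_k=(I-\tfrac14H_k')(\theta'_{k-1}-\theta_{k-1})+\tfrac14\Big[W(Z_k'^{xy}-Z_k^{xy})C_\lambda^{1/2}h-W(Z_k'^{xx}-Z_k^{xx})W^*\theta_{k-1}\Big].$$
By (iv), the bracket has norm at most $(\sqrt2+30)\epsilon_l$. Hence $|\theta'_T-\theta_T|\le220\,\epsilon_l$, and part 1 of Lemma C.1 concludes. ∎

### C.2 Rates and cost

*Proof of Theorem 4.1.*

**Error.** Since $\sum_lB_l=I$,
$$\hat G-\mathrm{Reg}_{\bar\omega}=\sum_{l=1}^p(\mathrm{Reg}_{\omega^{(l)}}-\mathrm{Reg}_{\bar\omega})B_l .$$
By Lemmas C.1 and C.3, each term has norm at most $312\,\epsilon_l\cdot4\sqrt{\nu_l}=312\sqrt\lambda/L$ from $\mathcal H$ to $L^2_\pi$. With Lemma C.2, we get on $\Omega$
$$\mathcal E(\hat G)^{1/2}\le70\Lambda+312\sqrt\lambda+\Xi/2 .$$

The summands of $\Xi_k$ are martingale differences, and $\mathbf E[\|\xi_i\|^2\mid X_1,\dots,X_i]\le1$. Thus $\mathbf E\|\Xi_k\|_{\rm HS}^2\le d_{\rm eff}(\lambda)/b_k$. Since $b_k\ge n/(8(T-k+1)^2)$,
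$$(\mathbf E\,\Xi^2)^{1/2}\le\sqrt{8d_{\rm eff}(\lambda)/n}\ \sum_{j\ge0}(j+1)\varrho^j\lesssim\sqrt{\lambda^{-\beta}/n}.$$
Markov's inequality bounds $\Xi$ with probability $1-\delta/3$.

**Sample counts.** Realize each random selection by comparing an independent uniform variable with its probability. On $\Omega$, replacing $s_l$ by $\bar s_l$ can only increase the number of selections. By stationarity,
$$\mathbf E[m_l\mathbf 1_\Omega]\le\kappa\,\mathbf E_\pi\bar s_l,\qquad \mathbf E[N_l\mathbf 1_\Omega]\le2T\kappa\,\epsilon_l^{-2}\,\mathbf E_\pi\bar s_L .$$
Apply Markov's inequality to each of these at most $2L$ counts. Outside a further event of probability $\delta/3$,
$$m_l=\tilde O(\nu_l^{-\beta}),\qquad N_l=\tilde O(\lambda^{-1-\beta}\nu_l)\qquad\text{for all }l.\tag{6}$$
The algorithm aborts if a count exceeds its bound or a number overflows, so the resource bounds hold on every run. For large $n$ we also have $\mathbb P(\Omega^c)\le\delta/3$.

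**Precision.** The scores are integers, so the selection probabilities are rationals with $O(\log n)$ bits. On $\Omega$, and for $\|f\|\le1$, all other numbers and the number of operations are bounded by a power of $n$.

An error in one operation or evaluation is amplified by at most a power of $n$. Indeed, (4) is a contraction, and the solver of Appendix B amplifies errors by at most $(j+1)\varsigma^j$. Working with $O(\log n)$ bits per number therefore changes every output by at most $1/n$ in $L^2_\pi$, which is absorbed in the error bound.

**Memory.** By the choice of $p$, we have $\nu_*\le\nu_p\le\max\{2\nu_*,\lambda\}$. Also
$$\nu_*^{-\beta}=D\nu_*/\lambda=(D/\lambda)^{\beta/(1+\beta)} .$$
Proposition 3.1 and (6) bound the number of bits by
$$\tilde O\big(\lambda^{-\beta}(D+\nu_p^{-\beta}+D\nu_p/\lambda)\big)=\tilde O(\mathsf M(\lambda)).$$

**Time.** By (6), the quantities $mN_l$ and $mN_l(m_l+m_{l-1})$ are $\tilde O(\lambda^{-1-2\beta})$, because $\nu_l^{1-\beta}\le1$. Moreover $J=\tilde O(\sqrt{D/\lambda})$ and $\nu_p\le2\sqrt\lambda$. Substituting these in Proposition 3.1 gives the stated bounds. Leverage scores add $O(n)$ solves. ∎

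## D Proofs of the lower bounds

**Lemma D.1 (Counting).** *Let $N\ge32$, and let $\Sigma\subseteq\{\pm1\}^N$ contain at least half of all sign vectors. Suppose that a sketch of $M\le N/16$ bits is decoded to $\hat\sigma\in\mathbb R^N$. Then for some $\sigma\in\Sigma$, the event $|\hat\sigma-\sigma|^2<N/4$ has probability less than $1/2$.*

*Proof.* Fix the randomness. There are at most $2^M$ outputs. If $|\hat\sigma-\sigma|^2<N/4$, then $\operatorname{sign}\hat\sigma$ and $\sigma$ differ in fewer than $N/4$ places. By Hoeffding's inequality, each output serves at most $e^{-N/8}2^N$ vectors. The average success probability over $\Sigma$ is thus at most $2^{M+1}e^{-N/8}<1/2$. ∎

We use two further facts. First, there is a universal $c_*\ge1$ such that, for $J\le m$, at least three quarters of the $m\times J$ sign matrices satisfy $\|\sigma\|\le c_*\sqrt m$ [17, Theorem 4.4.5]. Second, for all $N\ge1$ and $\nu>0$,
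$$\frac{N^{1-1/\beta}}{N^{-1/\beta}+\nu}\le N\Big(\frac{N^{-1/\beta}}\nu\Big)^\beta=\nu^{-\beta}.\tag{7}$$

### D.1 Proof of Theorem 5.1

Put $D'=\lfloor D/2\rfloor$ and $m=\lfloor(c_3/\lambda)^\beta\rfloor$, where $c_3\le1$ is a small constant depending on $\beta$. Then $m^22^{D'}\le2^D$, and $m$ is large when $\lambda_0$ is small.

We give two families. In both, every transition law dominates one half of a fixed probability measure, so $t_n\le\lceil2\log_2n\rceil$.

**First family: the term $\lambda^{-\beta}D$.** The states are *sources* $z\in[m]$ and *targets* $(z,b)\in[m]\times\{\pm1\}^{D'}$. The kernel is $\mathsf k(x,x')=w\mathbf 1[x=x']$ with $w=m^{1-1/\beta}$.

The unknown is a map $\sigma:[m]\to\{\pm1\}^{D'}$. From a source $z$, the chain moves to $(z,\sigma(z))$ with probability $1/2$, and otherwise to a uniform source. From a target it moves to a uniform source. The invariant law gives mass $2/(3m)$ to each source and $1/(3m)$ to each $(z,\sigma(z))$.

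On the support of $\pi$, (7) gives $\ell_\nu(x)=w/(w\pi(x)+\nu)\le3\nu^{-\beta}$. Define $Gf$ as $\mathcal Kf$ on this support and zero elsewhere. Then
$$\|Gf\|^2\le\frac{3m}w\|\mathcal Kf\|^2_{L^2_\pi}\le\frac{3m}w\|f\|_{L^2_\pi}^2\le2\|f\|^2 .$$
So Assumptions 1–4 hold.

The observable $f=\sqrt w\,\mathbf 1_{(z,b)}$ has unit norm, and $\mathcal Kf(z)=\frac12\sqrt w\,\mathbf 1[b=\sigma(z)]$. If $\mathcal E<m^{-1/\beta}/24$, the decoder finds this value with error less than $\sqrt w/4$ for every $(z,b)$. It therefore recovers $\sigma$ exactly. There are $2^{mD'}$ maps, so success with probability $1/2$ requires
$$M\ge mD'-1\gtrsim\lambda^{-\beta}D .$$

For the rank bound, consider the $m$-dimensional space of observables supported on $\{(z,\sigma(z))\}$. On it, $\|\mathcal Kf\|^2_{L^2_\pi}=m^{-1/\beta}\|f\|^2/6$. An estimator of rank less than $m$ annihilates a unit vector in this space, and so has $\mathcal E\ge m^{-1/\beta}/6>\lambda$.

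**Second family: the term $\lambda^{-\beta}(D/\lambda)^{\beta/(1+\beta)}$.** If $c_*^2D'>2^{-1-1/\beta}m$, then $(D/\lambda)^{\beta/(1+\beta)}\lesssim D$ and the first family suffices. Otherwise put
$$J_0=(c_*^2D'm^{1/\beta})^{\beta/(1+\beta)},\qquad J'=\lceil J_0/D'\rceil,\qquad J=J'D' .$$
Then $D'\le J_0\le J\le2J_0\le m$.

The states are triples $(z,c,b)\in[m]\times[J']\times\{\pm1\}^{D'}$. With $\mathbf e_z,\mathbf e_c$ the standard basis vectors, the feature map is
$$\phi(z,c,b)=\Big(\sqrt{w_1/2}\ \mathbf e_z,\ \sqrt{w_2/(2D')}\ \mathbf e_c\otimes b\Big)\in\mathbb R^m\oplus\mathbb R^J,$$
where $w_1=m^{1-1/\beta}$ and $w_2=J^{1-1/\beta}$. These vectors have norm at most one and span $\mathbb R^m\oplus\mathbb R^J$, which we identify with $\mathcal H$.

The unknown is an $m\times J$ sign matrix $\sigma$ with $\|\sigma\|\le c_*\sqrt m$. Its row $z$ is divided into blocks $\sigma(z,c)\in\{\pm1\}^{D'}$. From $(z,c,b)$, the chain draws $z'$ and $c'$ uniformly and independently. With probability $1/2$ it sets $b'=\sigma(z,c')$, and otherwise it draws $b'$ uniformly.

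The invariant law dominates half of the uniform law. Hence
$$C\succeq\tfrac14\operatorname{diag}(m^{-1/\beta}I_m,\ J^{-1/\beta}I_J),$$
and (7) gives $\ell_\nu\le4\nu^{-\beta}$.

Let $f=(u,v)\in\mathcal H$, and let $\bar u$ be the mean of the coordinates of $u$. Then
$$\mathcal Kf(z,c,b)=\sqrt{w_1/2}\ \bar u+\gamma\,(\sigma v)_z,\qquad \gamma^2=\frac{w_2}{8J'^2D'}=\frac{D'}8J^{-1-1/\beta}.$$
Thus $G(u,v)=(\bar u\mathbf 1+\gamma\sqrt{2/w_1}\,\sigma v,\ 0)$. Since $J\ge J_0$,
$$\frac{2\gamma^2\|\sigma\|^2}{w_1}\le2c_*^2\gamma^2m^{1/\beta}\le\frac14 ,$$
so $\|G\|\le2$. Since $J\le2J_0$, we also have $\gamma^2\ge c_4m^{-1/\beta}$ for a constant $c_4$ depending only on $\beta$.

For the unit observable $f_j=(0,\mathbf e_j)$ we have $\mathcal Kf_j=\gamma\sigma_{zj}$. Let $\hat\sigma_{zj}$ be the uniform average of $\gamma^{-1}\hat Gf_j(z,c,b)$ over $(c,b)$. By Jensen's inequality and the lower bound on $\pi$,
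$$\frac{\gamma^2}m\sum_z(\hat\sigma_{zj}-\sigma_{zj})^2\le2\mathcal E\qquad\text{for every }j .$$
For small $c_3$ we have $\lambda<\gamma^2/8$. Then $\mathcal E\le\lambda$ implies $\sum_{z,j}(\hat\sigma_{zj}-\sigma_{zj})^2<mJ/4$. By Lemma D.1,
$$M>mJ/16\gtrsim\lambda^{-\beta}(D/\lambda)^{\beta/(1+\beta)} .$$

The family with the larger bound proves the theorem. ∎

### D.2 Proof of Theorem 5.2

Let $J\le m/2$ and $\eta>0$. For a sign matrix $\sigma$ indexed by $m<i\le2m$ and $J<j\le2J$, let $\mathcal K_\sigma$ have the symmetric density
$$\mathsf p_\sigma(x,y)=1+\eta\sum_{i,j}\sigma_{ij}\big(e_i(x)e_j(y)+e_j(x)e_i(y)\big)$$
with respect to $\pi$. It is self-adjoint, and $\mathcal K_\sigma1=1$.

Apply Hoeffding's inequality and a union bound over the at most $4^D$ pairs $(x,y)$. Together with the bound on $\|\sigma\|$, this shows that at least half of the matrices satisfy both
$$\|\sigma\|\le c_*\sqrt m\qquad\text{and}\qquad\sup|\mathsf p_\sigma-1|\lesssim\eta\sqrt{mJD}.$$
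We restrict to these matrices.

In the orthonormal basis $f_j=\sqrt{\mu_j}\,e_j$ of $\mathcal H$, the operator $G$ fixes $f_0$. Its other entries are $\eta\sigma_{ij}\sqrt{\mu_j/\mu_i}$ and $\eta\sigma_{ij}\sqrt{\mu_i/\mu_j}$. On the orthogonal complement of $f_0$, therefore,
$$\|G\|^2\lesssim\eta^2m(m/J)^{1/\beta},\qquad \|G\|_{\rm HS}^2\lesssim\eta^2mJ(m/J)^{1/\beta}.\tag{8}$$

Decode $\hat\sigma_{ij}=\langle\hat Gf_j,e_i\rangle_{L^2_\pi}/(\eta\sqrt{\mu_j})$. By Bessel's inequality and Lemma D.1, any sketch with $M\le mJ/16$ bits has, for some $\sigma$ and with probability more than $1/2$,
$$\sum_{J<j\le2J}\|\mathcal K_\sigma f_j-\hat Gf_j\|^2_{L^2_\pi}\gtrsim\eta^2\,m\,J^{1-1/\beta}.\tag{9}$$
The left side is at most $J\mathcal E$, and also at most the squared Hilbert–Schmidt error. We now choose the parameters, with $c'$ a small constant.

1. Take $J=\lceil m^{1/(1+\beta)}\rceil$ and $\eta^2=c'/(mJD)$. Then $\frac12\le\mathsf p_\sigma\le\frac32$, and (8) gives $\|G\|\le1$. By (9), $\mathcal E\gtrsim J^{-1-1/\beta}/D\gtrsim m^{-1/\beta}/D$.
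2. Take $J=\lfloor m/2\rfloor$ and $\eta^2=c'/(mJD)$. The density bounds hold again, and (8) gives $\|G\|\le1$ and $\|G\|_{\rm HS}\le2$. By (9), the squared Hilbert–Schmidt error is $\gtrsim m^{-1/\beta}/D$.
3. Take $J=\lfloor m/2\rfloor$ and $\eta^2=c'/m$. Then $\mathcal K_\sigma$ is a contraction of $L^2_\pi$, and $\|G\|\le1$. By (9), $\mathcal E\gtrsim m^{-1/\beta}$. ∎

## E Concentration results

### E.1 Generic concentration lemma

We use Bernstein's inequality with intrinsic dimension [18, Theorem 7.7.1], which extends to Hilbert–Schmidt operators [19]. Let $Y_i$ be independent, centered and self-adjoint, with $\|Y_i\|\le b$ and $\sum_i\mathbf EY_i^2\preceq V$. Then for $u\ge\|V\|^{1/2}+b/3$,
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge u\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+bu/3}\Big).$$

**Lemma E.1.** *Let $0<u\le1$, and let $v_i$ be independent vectors in a separable Hilbert space with $\|v_i\|^2\le4u^2/\kappa$. Suppose that $F=\sum_i\mathbf E[v_i\otimes v_i]$ satisfies $\|F\|\le3$ and $\operatorname{tr}F\le2n$. Then $\|\sum_iv_i\otimes v_i-F\|\le u$ with probability at least $1-n^{-3}$.*

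*Proof.* Take $b=4u^2/\kappa$ and $Y_i=v_i\otimes v_i-\mathbf E[v_i\otimes v_i]$, so that $\sum_i\mathbf EY_i^2\preceq bF$. Obtain $V$ from $bF$ by raising its largest eigenvalue to $3b$. Then $\operatorname{tr}V/\|V\|\le2n$, and the condition on $u$ holds. The failure probability is at most $16n\exp(-3\kappa/80)\le n^{-3}$. ∎

### E.2 Concentration along the trajectory

**Lemma E.2.** $\mathbb P(\Omega)\ge1-O(1/n)$.

*Proof.* By the Markov property and induction, any $N$ states spaced at least $t_n$ apart are within $Nn^{-2}$ in total variation of $N$ independent draws from $\pi$.

**Property (i).** The offered states have spacing at least $t_n$. At a cost $1/n$ in probability, we may take them to be independent. The operator inequality holds at level $0$ because $\|C\|\le1$.

Suppose that it holds at level $l-1$. Since $\nu_{l-1}=2\nu_l$,
$$\tfrac13C_{\nu_l}^{-1}\preceq(\tilde C_{l-1}+\nu_{l-1})^{-1}\preceq2C_{\nu_l}^{-1}.$$
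Thus leverage scores satisfy $\ell_{\nu_l}\le s_l\le\bar s_l$. Uniform scores satisfy this by Assumptions 1 and 3.

Condition on the earlier levels. For each offered state $x$, let $v=(\kappa s_l(x))^{-1/2}C_{\nu_l}^{-1/2}\phi(x)$ if $x$ is selected, and $v=0$ otherwise. Then $\|v\|^2\le1/\kappa$ and $F=C_{\nu_l}^{-1}C$. Lemma E.1 with $u=\frac12$ gives the inequality at level $l$.

**Properties (ii) and (iii).** Split each batch into $t_n$ progressions of step $t_n$. By the condition on $\lambda$, each progression has $N\ge\kappa/\lambda$ terms.

On each progression, compare with independent draws and apply Lemma E.1 with $u=\frac12$ to each of the three families
$$\frac{C_\lambda^{-1/2}\phi(x_i)}{\sqrt N},\qquad\frac{C_\lambda^{-1/2}\phi(y_i)}{\sqrt N},\qquad\frac{r(x_i)}{2\Lambda\sqrt N}.$$
All these vectors have squared norm at most $1/(\lambda N)\le1/\kappa$. For the first two families $F=C_\lambda^{-1}C$, and for the third $\|F\|\le\frac14$. Averages over a batch are convex combinations of averages over its progressions, which gives (ii) and (iii). The comparisons with independent draws cost $O(1/n)$ in total.

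**Property (iv).** Condition on the trajectory and the landmarks, and suppose that (i) and (ii) hold. Transitions with $q_{il}=1$ contribute nothing to the difference in (iv). For the others, put $v_i=(\omega_i^{(l)})^{1/2}\zeta_i$. Then
$$\|v_i\|^2\le\frac{s_L(x_i)+s_L(y_i)}{b_kq_{il}}=\frac{\epsilon_l^2}\kappa .$$
Also $F\preceq Z_k(\bar\omega)$, which has norm at most $3$ and trace at most $2/\lambda\le2n$. Lemma E.1 with $u=\epsilon_l$ gives (iv).

Lemma E.1 was applied $O(n)$ times, so a union bound completes the proof. ∎
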